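# The number of local maxima of sums of heterogeneous quadratic forms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $A_1,\dots,A_k$ be symmetric positive definite $n\times n$ matrices, and consider the functional $\sum_{i=1}^k x_i^TA_ix_i$ on the orthonormal $k$-tuples of $\mathbb R^n$. We ask how many strict local maxima it can have. For every fixed $k\ge2$ the largest possible number is shown to be of exact order $n^{k(k+1)/2}$ as $n\to\infty$. This order is attained on an open set of matrices, and each of the corresponding maxima attracts the polar iteration of Bolla, Michaletzky, Tusnády and Ziermann. The largest possible number of components of a superlevel set is of exact order $n^{k(k+1)/2-1}$.

## 1. Introduction

Denote by $V_{n,k}$ the Stiefel manifold of matrices $X=(x_1,\dots,x_k)$ with orthonormal columns in $\mathbb R^n$, and let
$$f(X)=\sum_{i=1}^k x_i^TA_ix_i .\tag{1.1}$$
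If the matrices $A_i$ coincide, every local maximum of $f$ is global (Byrnes and Willems [BW86]). The same holds when they are multiples of one matrix; see Wang, Chen, Jiang and Balzano [WCJB26] and the work of Boumal cited there.

The general case was studied by Bolla, Michaletzky, Tusnády and Ziermann [BMTZ98]. They described the critical points and the Hessian, and proposed an iteration based on the polar decomposition. They also gave two examples with diagonal $3\times3$ matrices, one with a strict local maximum which is not global, and one with two essentially different global maxima. Later, Rapcsák [Ra02] and Gilman, Burer and Balzano [GBB25] found sufficient conditions for a critical point to be globally optimal.

These examples raise a question: if the number $k$ of the forms is fixed, how many local maxima can there be?

One might expect a bound depending on $k$ alone. On a sphere, even a quadratic function with a linear term has at most one local maximum which is not global (Martínez [Ma94]). The examples of [BMTZ98] point in the same direction. Suppose that the $A_i$ are diagonal and that a strict local maximum consists of signed coordinate vectors. Rotating $x_i$ towards an unused coordinate vector must decrease $f$, so $x_i$ belongs to one of the $k$ largest diagonal entries of $A_i$. Hence there are at most $(2k)^k$ maxima of this kind. We know of no earlier example in which the number of strict local maxima is unbounded for fixed $k$.

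Put
$$N=k(k+1)/2 .$$
For fixed $k$, a standard Bézout count, as in Nie and Ranestad [NR09], bounds the number of all nondegenerate critical points, complex ones included, by $O(n^N)$. For $k=2$, Friedman and Hoşten [FH25] conjectured that the generic number of complex critical points is $8\sum_{j<n}j^2$.

It will be shown that this count has the right order for the local maxima themselves. For every fixed $k\ge2$ and all large $n$ there are matrices for which a positive proportion of the critical points, bounded below independently of $n$, are real local maxima. In particular, two forms can have $\mathrm{const}\cdot n^3$ local maxima.

We also determine the order of the largest number of components of a set $\{f\ge v\}$. Here the upper bound follows from a theorem of Lerario [Le16]. The closest earlier lower bound known to us is due to Degtyarev, Itenberg and Kharlamov [DIK08]: an intersection of three real quadrics can have quadratically many components. Their quadrics are arbitrary. In our problem the constraints are prescribed, and the objective has no terms coupling different columns.

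The main work is the construction. In Section 3 we show that $f$ can imitate a quotient of two quadratic functions on a sphere, with a numerator depending on $N-2$ free parameters. Each parameter contributes a factor of order $n$. In Section 4 two further factors are obtained, one from the Lagrange multiplier of the sphere and one from the value of the quotient. Two classical ideas enter there. Chebyshev polynomials are used to multiply critical points, as in Chmutov [Ch92]. Lemma 4.2 is an induction by successively smaller perturbations, in the spirit of Hilbert's construction of real curves [Hi91]. Section 5 gives the consequence for the iteration.

## 2. The counting problem

Let $M(n,k)$ be the supremum of the number of strict local maximum points of $f$ on $V_{n,k}$. Let $B(n,k)$ be the supremum of the number of connected components of $\{X\in V_{n,k}:f(X)\ge v\}$. The suprema are taken over all symmetric positive definite $A_1,\dots,A_k$ and all real $v$.

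Adding a multiple of the identity to $A_i$ changes $f$ by a constant, so in the constructions we may use arbitrary symmetric matrices. Identifying systems which differ only in the signs of their vectors would change the counts by a factor of at most $2^k$.

**THEOREM 2.1.** *If $k\ge2$ and $n\ge13kN^2$, then*
$$2\Big(\frac{n}{17kN^2}\Big)^{N}\le M(n,k)\le 2^N\binom{nk}{N}.$$
*On a nonempty open set of positive definite tuples $(A_1,\dots,A_k)$, all critical points of $f$ are nondegenerate and the number of local maxima is at least the left-hand side.*

**THEOREM 2.2.** *If $k\ge2$ and $n\ge13kN^2$, then*
$$2\Big(\frac{n}{17kN^2}\Big)^{N-1}\le B(n,k)\le C_k\,n^{N-1},$$
*where $C_k$ depends only on $k$.*

Our examples arise through several limiting processes. We therefore need a notion of local maximum which survives uniform approximation.

**Definition 2.1.** Let $F$ be a continuous function on a locally compact metric space $Z$. A compact set $K\subset Z$ is a *trap* of $F$ with *level* $v$ if $F<v$ on the boundary of $K$ and $F>v$ at some point of $K$. A *system of traps* is a finite family of pairwise disjoint traps. It is *aligned* if its members have a common level.

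Every trap contains a local maximum point. If $r$ disjoint traps have the common level $v$, then $\{F\ge v\}$ has at least $r$ components, since each trap meets this set in a nonempty, relatively open and closed subset.

**LEMMA 2.1.**

*(i) Let a system of traps of $F$ lie in an open set $\Omega\subset Z$. Let $\Phi_\varepsilon$ be a homeomorphism of $\Omega$ onto an open subset of a space $Z_\varepsilon$, and let $F_\varepsilon$ be continuous on $Z_\varepsilon$. Suppose that $a_\varepsilon F_\varepsilon\circ\Phi_\varepsilon+b_\varepsilon\to F$ uniformly on the traps as $\varepsilon\to0$, where $a_\varepsilon>0$ and $b_\varepsilon$ are constants. Then for small $\varepsilon$ the images of the traps form a system of traps of $F_\varepsilon$.*

*(ii) Let $\Pi\ge0$ be continuous on $Z$, and let $Z_0=\{\Pi=0\}$. If $F|_{Z_0}$ has a system of $r$ traps, then $F-\lambda\Pi$ has a system of $r$ traps on $Z$ for all large $\lambda$.*

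*In both cases an aligned system yields an aligned one.*

*Proof:* Part (i) holds because the defining inequalities are strict and the sets are compact.

For (ii), let $K$ be a trap in $Z_0$ with level $v$. The compact set $K_v=K\cap\{F\ge v\}$ lies in the interior of $K$ relative to $Z_0$. Let $K'$ be its closed $\rho$-neighbourhood in $Z$. For small $\rho>0$ the sets $K'$ are compact and disjoint, and $K'\cap Z_0\subset K$.

The boundary $\partial K'$ does not meet $K_v$. Hence the compact set $\partial K'\cap\{F\ge v\}$ does not meet $Z_0$, and $\Pi$ has a positive lower bound on it. For large $\lambda$ we get $F-\lambda\Pi<v$ on $\partial K'$. On the other hand, $F-\lambda\Pi=F>v$ at some point of $K_v$. ■

**LEMMA 2.2.** *The tuples $(A_1,\dots,A_k)$ for which all critical points of $f$ are nondegenerate form an open dense set.*

*Proof:* Openness follows from the compactness of $V_{n,k}$. For fixed $X$, the matrix $A(X)=(A_1x_1,\dots,A_kx_k)$ runs through all $n\times k$ matrices as the $A_i$ vary. So the gradient of $f$, as a function of $X$ and the $A_i$, is transversal to the zero section. Density follows from Sard's theorem. ■

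*Proof of the upper bounds:* Small balls around finitely many strict local maxima form a system of traps. By Lemmas 2.1(i) and 2.2 it is therefore enough, for Theorem 2.1, to count nondegenerate critical points.

By [BMTZ98, Theorem 3.1 and Proposition 4.1], the critical points are given by
$$A(X)=XS,\qquad X^TX=I_k,\qquad S=S^T,\tag{2.1}$$
and the Hessian at such a point is a positive multiple of $\operatorname{tr}\eta^T(A(\xi)-\xi S)$ on tangent vectors $\xi,\eta$.

Suppose that $(\xi,\Sigma)$ is in the kernel of the Jacobian of (2.1). Then $\xi$ is tangent and $A(\xi)-\xi S=X\Sigma$. The right-hand side is orthogonal to the tangent space, so at a nondegenerate point $\xi=0$, and then $\Sigma=0$. Thus $(X,S)$ is an isolated solution in $\mathbb C^{nk}\times\mathbb C^N$.

The system consists of $nk$ equations of bidegree $(1,1)$ and $N$ equations of bidegree $(2,0)$ in $(X,S)$. By the bihomogeneous Bézout theorem [MS87], the number of its isolated solutions is at most the coefficient of $a^{nk}b^N$ in $(a+b)^{nk}(2a)^N$. This is $2^N\binom{nk}{N}$.

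For Theorem 2.2 consider, in the real projective space with coordinates $(X,s)$, the $N$ quadrics
$$x_i^Tx_j=0\ \ (i<j),\qquad |x_i|^2=|x_1|^2\ \ (i>1),\qquad f(X)-v|x_1|^2=s^2 .$$
Their intersection maps continuously onto the quotient of $\{f\ge v\}$ by $X\mapsto-X$. By [Le16, Theorem 15], for fixed $N$ the sum of the Betti numbers of any intersection of $N$ quadrics in $\mathbb RP^q$ is $O(q^{N-1})$. Taking $q=nk$ gives the bound. ■

## 3. Structural properties of the functional

From now on $k\ge2$ is fixed and $p=N-2\ge1$. The unit sphere of $\mathbb R^d$ is denoted by $S^{d-1}$. In both propositions of this section an aligned system of traps yields an aligned one.

**PROPOSITION 3.1.** *There is a number $\mu>0$, depending only on $k$, with the following property. Let $D$ be a symmetric $d\times d$ matrix with $2I\le D\le3I$, and let $Q$ be a polynomial of degree at most two on $\mathbb R^d\times(\mathbb R^p\otimes\mathbb R^d)$. Assume that*
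$$F_0(t,u)=\frac{Q(u,\,t\otimes u)}{\mu+u^TDu}\tag{3.1}$$
*has a system of $r$ traps on $\mathbb R^p\times S^{d-1}$. Then for every $n\ge kN(d+1)$ some functional (1.1) has a system of $r$ traps on $V_{n,k}$.*

*Proof:* **Step 1. An identity.** Identify $\mathbb R^p$ isometrically with
$$\mathcal T=\Big\{t=(t_{ij})_{1\le i\le j\le k}:\ \sum_it_{ii}=0,\ \ \sum_{i<j}t_{ij}=0\Big\},\qquad |t|^2=\sum_{i\le j}t_{ij}^2 .$$
Put $\mathcal G=\mathcal T\otimes\mathbb R^d$ and $\mathcal H=\{(h_1,\dots,h_k)\in(\mathbb R^d)^k:\sum h_i=0\}$. Define a linear map $R:\mathcal T\to\mathcal T$ and a bilinear map $b^0:\mathbb R^d\times\mathcal H\to\mathcal T$ by
$$\begin{aligned}(Rt)_{ii}&=\mu t_{ii},& (Rt)_{ij}&=\mu t_{ij}-t_{ii}-t_{jj},\\ b^0_{ii}(u,h)&=u^TDh_i,& b^0_{ij}(u,h)&=u^T(h_i+h_j)\qquad(i<j).\end{aligned}$$
For large $\mu$ the map $R$ is invertible, and $\|R^{-1}\|\to0$ as $\mu\to\infty$. Define the linear map $\Lambda:\mathcal G\to\mathcal H$ by
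$$\langle\Lambda(\tau\otimes u),h\rangle=-\langle\tau,R^{-1}b^0(u,h)\rangle .$$
We have $|b^0(u,h)|\le C|u||h|$ with $C$ depending only on $k$. Expanding in an orthonormal basis of $\mathcal T$ gives $\|\Lambda\|\le C\sqrt p\,\|R^{-1}\|$. So we can fix $\mu\ge k$, independently of $d$ and $D$, such that $\|\Lambda\|<1$.

Let $P=(I-\Lambda^T\Lambda)^{1/2}$. Then $P$ is invertible, and $(\Lambda,P):\mathcal G\to\mathcal H\oplus\mathcal G$ is an isometric embedding. Define the bilinear map $b:\mathbb R^d\times\mathcal G\to\mathcal T$ by
$$\langle P(\tau\otimes u),g\rangle=-\langle\tau,R^{-1}b(u,g)\rangle ,$$
and put
$$e(t,u,h,g)=Rt+b^0(u,h)+b(u,g)\in\mathcal T .$$
The equation $e=0$ has a unique solution $t=t(u,h,g)$. It is characterized by
$$\langle\tau,t\rangle=\langle\Lambda(\tau\otimes u),h\rangle+\langle P(\tau\otimes u),g\rangle\qquad\text{for all }\tau\in\mathcal T.\tag{3.2}$$
If $|u|=1$, taking $\tau=t$ gives
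$$|t|^2-|h|^2-|g|^2=-|h-\Lambda(t\otimes u)|^2-|g-P(t\otimes u)|^2 .\tag{3.3}$$
Conversely, for any $t$ and any unit vector $u$, the vectors $h=\Lambda(t\otimes u)$ and $g=P(t\otimes u)$ satisfy (3.2).

**Step 2. A subspace for each column.** Let $\mathcal T'=\{(s_{ij})_{i<j}:\sum s_{ij}=0\}$ and $E=\mathbb R\oplus\mathbb R^d\oplus\mathcal T'\oplus\mathcal G$. Then $\dim E\le N(d+1)$. Write the elements of $E$ as $w=(a,z,y)$, where $y=(s,g)\in\mathcal T'\oplus\mathcal G$. For $\varepsilon>0$ consider the quadratic forms
$$\begin{aligned}W_{ii}(w)&=\mu a^2+z^TDz+2|y|^2+2\varepsilon\, b_{ii}(z,g),\\ W_{ij}(w)=W_{ji}(w)&=-a^2+|z|^2+|y|^2+\varepsilon\big(b_{ij}(z,g)+\mu as_{ij}\big)\qquad(i<j).\end{aligned}$$
Denote the associated symmetric bilinear forms by $W_{ij}(w,w')$. At $\varepsilon=0$ the form $\sum_{i,j}W_{ij}(w_i,w_j)$ on $E^k$ equals
$$(\mu+1)\sum a_i^2-\Big(\sum a_i\Big)^2+\sum z_i^T(D-I)z_i+\Big|\sum z_i\Big|^2+\sum|y_i|^2+\Big|\sum y_i\Big|^2 .$$
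This is positive definite, and it remains so for small $\varepsilon$. Since $n\ge k\dim E$, there are injective linear maps $J_i:E\to\mathbb R^n$ such that
$$(J_iw)^T(J_jw')=W_{ij}(w,w')\qquad\text{for all }i,j .$$

Let $Z_\varepsilon=\{X\in V_{n,k}:x_i\in J_iE\text{ for all }i\}$, and on this set write $x_i=J_iw_i$. The set $Z_\varepsilon$ is the zero set of $\sum_i\operatorname{dist}(x_i,J_iE)^2$, which is of the form (1.1). Any sum $\sum_iq_i(w_i)$ of quadratic forms is the restriction to $Z_\varepsilon$ of a functional (1.1). By Lemma 2.1(ii), it suffices to find such a sum with $r$ traps on $Z_\varepsilon$.

**Step 3. Coordinates.** Where $\sum a_i>0$, we can write uniquely $w_i=\tilde w_i/\kappa$ with $\kappa>0$ and
$$\tilde w_i=\big(1+\varepsilon^2t_{ii},\ u+\varepsilon^2h_i,\ \varepsilon y+\varepsilon^2l_i\big),\qquad y=\big((t_{ij})_{i<j},\,g\big).$$
Here $t\in\mathcal T$, $u\in\mathbb R^d$, $h\in\mathcal H$, $g\in\mathcal G$, and $l=(l_i)$ lies in the space $\mathcal L$ of $k$-tuples in $\mathcal T'\oplus\mathcal G$ with sum zero. Substitution gives
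$$\begin{aligned}W_{ii}(\tilde w_i)&=\mu+u^TDu+2\varepsilon^2\big(|y|^2+e_{ii}\big)+O(\varepsilon^3),\\ W_{ij}(\tilde w_i,\tilde w_j)&=|u|^2-1+\varepsilon^2\big(|y|^2+e_{ij}\big)+O(\varepsilon^3)\qquad(i<j).\end{aligned}$$
The remainders are $\varepsilon^3$ times polynomials in $\varepsilon$ and the variables.

Orthonormality means that the expressions in the first line all equal $\kappa^2$ and that those in the second line vanish. Subtract from each line its average over the indices, and recall that $e\in\mathcal T$. After eliminating $\kappa$, the conditions become
$$e(t,u,h,g)+\varepsilon r_1=0,\qquad |u|^2-1+\varepsilon r_2=0,\tag{3.4}$$
where $r_1$ is a $\mathcal T$-valued polynomial and $r_2$ is a scalar polynomial.

Write $u=\varrho\omega$ with $\varrho>0$ and $|\omega|=1$. Regard (3.4) as equations for $(t,\varrho)$, with parameters
$$(\omega,h,g,l)\in\mathcal M=S^{d-1}\times\mathcal H\times\mathcal G\times\mathcal L .$$
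At $\varepsilon=0$ the solution is $t=t(\omega,h,g)$, $\varrho=1$. The Jacobian there is block triangular, with invertible diagonal blocks $R$ and $2$.

Let $\Omega\subset\mathcal M$ be open and relatively compact. By the implicit function theorem, for small $\varepsilon$ the solutions in a fixed neighbourhood of this limiting solution form a graph over $\Omega$. We obtain a homeomorphism $\Phi_\varepsilon$ of $\Omega$ onto an open subset of $Z_\varepsilon$. Moreover, uniformly on $\Omega$,
$$t\to t(\omega,h,g),\qquad u\to\omega,\qquad\kappa^2\to\mu+\omega^TD\omega .$$

**Step 4. The objective.** Let $\hat Q$ be the quadratic form with $\hat Q(1,\cdot,\cdot)=Q$. For $\delta>0$ put
$$q(a,z,s,g)=|s|^2-|g|^2+\delta\,\hat Q(a,z,P^{-1}g).$$
Writing $w_1=(a_1,z_1,y_1)$, define
$$\varphi_\varepsilon=-\frac1k\sum_{i<j}W_{ij}(w_i-w_j)+\varepsilon^4q(a_1,z_1,y_1/\varepsilon).$$
On $Z_\varepsilon$ the mixed terms $W_{ij}(w_i,w_j)$ vanish. Hence $\varphi_\varepsilon$ has the form required in Step 2.

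For vectors with sum zero, $\sum_{i<j}|h_i-h_j|^2=k\sum_i|h_i|^2$. Applying this also to the $t_{ii}$ and the $l_i$, we find that, uniformly on $\Omega$,
$$\varepsilon^{-4}\varphi_\varepsilon\circ\Phi_\varepsilon\to\frac{|t|^2-|h|^2-|g|^2-|l|^2+\delta\,Q(\omega,P^{-1}g)}{\mu+\omega^TD\omega},\qquad t=t(\omega,h,g).$$
By (3.3), the limit is $\delta\tilde F-\Pi$, where
$$\tilde F=\frac{Q(\omega,P^{-1}g)}{\mu+\omega^TD\omega},\qquad \Pi=\frac{|h-\Lambda(t\otimes\omega)|^2+|g-P(t\otimes\omega)|^2+|l|^2}{\mu+\omega^TD\omega}.$$
By Step 1, the map $(t,\omega)\mapsto(\omega,\Lambda(t\otimes\omega),P(t\otimes\omega),0)$ is a homeomorphism of $\mathcal T\times S^{d-1}$ onto $\{\Pi=0\}$. It carries $\tilde F$ into $F_0$.

By Lemma 2.1(ii), for small $\delta$ the limit has a system of $r$ traps on $\mathcal M$. Fix such a $\delta$ and choose $\Omega$ containing the traps. Lemma 2.1(i) now gives $r$ traps of $\varphi_\varepsilon$ for small $\varepsilon$. ■

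The parameters in (3.1) occur only to the second degree. Higher powers can be introduced at a small cost in the dimension. Put
$$c=\frac1{\mu+2}.$$

**PROPOSITION 3.2.** *Let $1\le m\le\nu$ be integers. For $t\in\mathbb R$ and a unit vector $\omega=(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, let*
$$F_1(t,\omega)=\frac{q(\omega)+\beta(t)^T\omega+\gamma(t)}{1+c|y|^2},\tag{3.5}$$
*where $q$ is a quadratic form, and $\gamma$ and the coordinates of $\beta$ are polynomials of degree at most $\nu$. If $F_1$ has a system of $r$ traps, then some function (3.1) with $d=d_1+d_2+p(\nu+1)$ has a system of $rm^{p-1}$ traps.*

*Proof:* Let now $t\in\mathbb R^p$, and introduce free variables $z_j=(z_{j,0},\dots,z_{j,\nu})$ for $1\le j\le p$. Let $\psi$ be the linear form with $\psi(1,s,\dots,s^\nu)=\prod_{a=1}^m(s-a)$. Put
$$\Pi=\sum_{j=1}^p\Big[(z_{j,0}-1)^2+\sum_{a=0}^{\nu-1}(z_{j,a+1}-t_jz_{j,a})^2\Big]+\sum_{j=2}^p\psi(z_j)^2 .$$
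This is a quadratic polynomial in $(z,t\otimes z)$. It vanishes exactly when $z_{j,a}=t_j^a$ for all $j,a$ and $t_2,\dots,t_p\in\{1,\dots,m\}$. So its zero set consists of $m^{p-1}$ disjoint copies of the domain of $F_1$.

On this zero set the numerator of $F_1(t_1,\omega)$ agrees with a quadratic polynomial in $(\omega,z_1)$. Apply Lemma 2.1(ii) with the penalty $\Pi/(1+c|y|^2)$. We obtain a polynomial $Q_1$ of degree at most two such that
$$\frac{Q_1(\omega,z,t\otimes z)}{1+c|y|^2}$$
has a system of $rm^{p-1}$ traps.

It remains to put $z$ on the sphere. For $|z|<1/\varepsilon$ let
$$u=(u',u'')=\big(\sqrt{1-\varepsilon^2|z|^2}\;\omega,\ \varepsilon z\big).$$
This parametrizes an open subset of $S^{d-1}$. Define $Q(u,t\otimes u)=Q_1(u',u''/\varepsilon,t\otimes u''/\varepsilon)$. Let $D$ be diagonal, with entries $3$ at the coordinates corresponding to $y$ and $2$ at the others. Then, locally uniformly as $\varepsilon\to0$,
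$$Q(u,t\otimes u)\to Q_1(\omega,z,t\otimes z),\qquad \mu+u^TDu\to(\mu+2)(1+c|y|^2).$$
Lemma 2.1(i) completes the proof. ■

## 4. The local maxima of the functional in a special case

We shall construct a function (3.5) with $2m^3$ traps, for which $d_1$, $d_2$ and $\nu$ are linear in $m$. The first lemma produces $2m^2$ traps with a common level. The second one allows us to repeat them at $m$ different heights.

Let $T=T(\theta)$ be the Chebyshev polynomial of degree $m\ge1$. It takes every value in $(-1,1)$ at exactly $m$ real points.

**LEMMA 4.1.** *There are a symmetric matrix $L$, vectors $a_0,a_1,a_2\in\mathbb R^{2m+1}$ and a polynomial $\gamma_0$ of degree at most $2m$ such that*
$$\Gamma(\theta,\omega)=\omega^TL\omega+(a_0+Ta_1+T^2a_2)^T\omega+\gamma_0(\theta)$$
*has an aligned system of $2m^2$ traps on $\mathbb R\times S^{2m}$.*

*Proof:* Choose distinct $r_1,\dots,r_m\in(0,1)$, and consider the partial fraction expansion
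$$\phi(r)=-\frac{\prod_{l=1}^m(r-r_l)^2}{\prod_{i=1}^{2m}(r+i)}=-1+\sum_{i=1}^{2m}\frac{\alpha_i}{r+i}.$$
Put $b_i=\sqrt{\alpha_i}$ if $\alpha_i\ge0$, and $b_i=\sqrt{-\alpha_i/i}\;T$ if $\alpha_i<0$. In either case $b_i^2/(T^2+i)$ differs from $\alpha_i/(T^2+i)$ by a constant. So for a suitable constant $C_0$ and all $u\in\mathbb R^{2m}$,
$$C_0+\sum_i(2b_iu_i-iu_i^2)-T^2|u|^2=\phi(T^2)-\sum_i(T^2+i)\Big(u_i-\frac{b_i}{T^2+i}\Big)^2 .\tag{4.1}$$
This function of $(\theta,u)$ is nonpositive. It has exactly $2m^2$ zeros, one for each solution of the equations $T(\theta)=\pm\sqrt{r_l}$. Small balls around the zeros form an aligned system of traps.

Now let $\omega=(\omega_0,\omega')=(\sqrt{1-\varepsilon^2|u|^2},\varepsilon u)$. On the left-hand side of (4.1), replace $|u|^2$ in the last term by $2(1-\omega_0)/\varepsilon^2$, and write $u=\omega'/\varepsilon$ in the other terms. The resulting function has the required form. It tends to (4.1) locally uniformly as $\varepsilon\to0$, so Lemma 2.1(i) applies. ■

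Put $\nu=4m+8$. Call a polynomial *strictly positive* if it has degree exactly $\nu-2$ and is positive on $\mathbb R$. Such polynomials form an open subset of the space of polynomials of degree at most $\nu-2$.

**LEMMA 4.2.** *There are three sequences $(\sigma_i)$, $(v_i)$, $(t_i)$, each consisting of $m$ distinct positive numbers, a polynomial $\pi_0$ of degree at most $\nu-2$, and strictly positive polynomials $\pi_1,\dots,\pi_m$, such that*
$$\Psi(t,v)=t^2\Big(\pi_0(t)+\sum_{i\ge1}\frac{\sigma_i}{\sigma_i+v}\,\pi_i(t)\Big)$$
*has the following properties for every $j$:*

*(a) $\Psi(t,v_j)-v_j$ is divisible by $(t-t_j)^{\nu-3}$;*

*(b) $\displaystyle\sum_{i\ge1}\frac{\sigma_it_j^2\pi_i(t_j)}{(\sigma_i+v_j)^2}<c$.*

*Proof:* Let
$$C(\theta)=\nu\int_0^\theta s(s-1)^{\nu-4}(s^2-\theta_0^2)\,ds,$$
where $\theta_0>0$ is so small that $C(1)>0$. The polynomial $C$ is monic of degree $\nu$, and $C-C(1)$ is divisible by $(\theta-1)^{\nu-3}$. Also $C(\theta)=\theta^2C_1(\theta)$ with $C_1(0)<0$.

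We use the following interpolation fact. If $\sigma_1,\dots,\sigma_r$ are distinct and positive, then the vectors
$$\Big(1,\frac{\sigma_1}{\sigma_1+v},\dots,\frac{\sigma_r}{\sigma_r+v}\Big)$$
belonging to $r+1$ distinct values $v\ge0$ are linearly independent. Indeed, a nonzero rational function with numerator of degree at most $r$ cannot have $r+1$ zeros. Thus the polynomials $\Psi(t,v)/t^2$, of degree at most $\nu-2$, can be prescribed at $r+1$ such values of $v$. They determine $\pi_0,\dots,\pi_r$, which depend continuously on the data.

Keeping $\nu$ fixed, we construct sequences of length $r$ by induction on $r=0,\dots,m$. We require (a), (b) and the additional property

(c) $\Psi(t,0)=Kt^\nu$ for some $K>0$.

For $r=0$ take $\pi_0=t^{\nu-2}$. The passage from $r$ to $r+1$ has two parts.

*A new level.* For small $\tau>0$ put $t_{r+1}=\tau$ and $v_{r+1}=K\tau^\nu C(1)$. Redefine $\pi_0,\dots,\pi_r$ by keeping $\Psi(t,v_j)$ for $j\le r$ and replacing (c) by
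$$\Psi(t,v_{r+1})=K\tau^\nu C(t/\tau).$$
Then (a) holds for all $j\le r+1$.

As $\tau\to0$, we have $v_{r+1}\to0$, and the right-hand side tends to $Kt^\nu$. So the new polynomials tend to the old ones. For small $\tau$, therefore, $\pi_1,\dots,\pi_r$ are still strictly positive, and (b) still holds for $j\le r$. It holds for $j=r+1$ as well, because its left-hand side is $O(\tau^2)$.

Let $\pi=\pi_0+\dots+\pi_r$. Comparing $\Psi/t^2$ at $v=0$ and at $v=v_{r+1}$, we get
$$\pi(0)=K\tau^{\nu-2}C_1(0)+O(\tau^\nu),$$
which is negative for small $\tau$. Fix such a $\tau$, with $t_{r+1}$ and $v_{r+1}$ smaller than their predecessors. Since $\pi(0)<0$ and $\nu$ is even, we can choose $K'>0$ so large that $K't^{\nu-2}-\pi(t)$ is strictly positive.

*A new pole.* Take a small $\sigma_{r+1}>0$. Determine $\pi_0,\dots,\pi_{r+1}$ by keeping $\Psi(t,v_j)$ for $j\le r+1$ and prescribing $\Psi(t,0)=K't^\nu$. Then (a) and (c) hold.

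As $\sigma_{r+1}\to0$, the new column of the interpolation matrix tends to $0$ in the rows of $v_1,\dots,v_{r+1}$. It equals $1$ in the row of $v=0$. The limiting matrix is thus block triangular and invertible. Consequently $\pi_0,\dots,\pi_r$ tend to the polynomials found in the first part, and $\pi_{r+1}$ tends to $K't^{\nu-2}-\pi$. The new term in (b) is $O(\sigma_{r+1})$. So all requirements are met when $\sigma_{r+1}$ is small. ■

**PROPOSITION 4.1.** *For every $m\ge1$ there is a function (3.5) with $d_1=2m+1$, $d_2=6m$ and $\nu=4m+8$ which has a system of $2m^3$ traps. This system contains an aligned subsystem of $2m^2$ traps.*

*Proof:* Take the data of Lemmas 4.1 and 4.2. By (b), we can define $\rho_j>0$ by
$$1-\rho_j^2=\frac1c\sum_{i=1}^m\frac{\sigma_it_j^2\pi_i(t_j)}{(\sigma_i+v_j)^2}.$$
For $x\in\mathbb R^{2m+1}$ and $\ell=(\ell_0,\dots,\ell_3)\in\mathbb R^4$ put
$$G(x,\ell)=x^TLx+(\ell_0a_0+\ell_1a_1+\ell_2a_2)^Tx+\ell_3,$$
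and let $\eta_j(\theta)=(\rho_j,\ \rho_jT,\ \rho_jT^2,\ \rho_j^2\gamma_0)$. Then $\eta_j$ has degree at most $2m$, and
$$G(\rho_j\omega,\eta_j(\theta))=\rho_j^2\,\Gamma(\theta,\omega).\tag{4.2}$$

Let $\zeta>0$ be small. The Cauchy matrix $\big(1/(\sigma_i+v_j)\big)$ is invertible. Hence there are polynomial maps $\beta_i':\mathbb R\to\mathbb R^4$ with
$$\sum_{i=1}^m\frac{\beta_i'(t)}{c(\sigma_i+v_j)}=\zeta^{2m+1}\,\frac{t}{t_j}\;\eta_j\Big(\frac{t-t_j}{\zeta}\Big),\qquad j=1,\dots,m.\tag{4.3}$$
Each $\beta_i'(t)/t$ is a polynomial of degree at most $2m$, with coefficients $O(\zeta)$. So for small $\zeta$ the polynomial $c\sigma_i\pi_i(t)-|\beta_i'(t)/t|^2$ is strictly positive. In particular it is a sum of two squares of polynomials. We can therefore extend $\beta_i'$ by two coordinates to a polynomial map $\beta_i:\mathbb R\to\mathbb R^6$, of degree at most $2m+4$, with
$$|\beta_i(t)|^2=c\sigma_it^2\pi_i(t).\tag{4.4}$$

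Let $y=(y_1,\dots,y_m)$ with $y_i\in\mathbb R^6$, and let $y_i'$ consist of the first four coordinates of $y_i$. Put
$$\delta=\zeta^{4m+4},\qquad\ell(y)=\zeta^{-2m-1}\sum_iy_i' .$$
For $t\in\mathbb R$ and $|x|^2+|y|^2=1$ define
$$F_1=\frac{t^2\pi_0(t)+\sum_i\big(2\beta_i(t)^Ty_i-c\sigma_i|y_i|^2\big)+\delta\,G(x,\ell(y))}{1+c|y|^2}.$$
This is of the form (3.5).

Fix $j$. Completing the squares and using (4.4), we obtain
$$\begin{aligned}(1+c|y|^2)(F_1-v_j)={}&\Psi(t,v_j)-v_j+\delta\,G(x,\ell(y))\\&-c\sum_i(\sigma_i+v_j)\Big|y_i-\frac{\beta_i(t)}{c(\sigma_i+v_j)}\Big|^2 .\end{aligned}\tag{4.5}$$
Introduce coordinates $(\theta,\omega,\xi)\in\mathbb R\times S^{2m}\times\mathbb R^{6m}$ by
$$t=t_j+\zeta\theta,\qquad y_i=\frac{\beta_i(t)}{c(\sigma_i+v_j)}+\zeta^{2m+2}\xi_i,\qquad x=\sqrt{1-|y|^2}\;\omega .$$
As $\zeta\to0$, the following hold uniformly on compact sets.

- By (4.4), $|y|^2\to1-\rho_j^2<1$. Thus on any bounded open set these formulas define, for small $\zeta$, a homeomorphism onto an open part of the domain of $F_1$. Also $x\to\rho_j\omega$.
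- By (4.3), $\ell(y)=(t/t_j)\,\eta_j(\theta)+\zeta\sum_i\xi_i'\to\eta_j(\theta)$.
- By (a), $\Psi(t,v_j)-v_j=O(\zeta^{4m+5})=o(\delta)$.

Hence (4.2) and (4.5) give
$$\frac{F_1-v_j}{\delta}\to\frac{\rho_j^2\,\Gamma(\theta,\omega)-c\sum_i(\sigma_i+v_j)|\xi_i|^2}{1+c(1-\rho_j^2)} .$$
The products of the traps of $\Gamma$ with a large ball in $\mathbb R^{6m}$ form an aligned system of $2m^2$ traps of this limit. By Lemma 2.1(i), for small $\zeta$ the function $F_1$ has an aligned system of $2m^2$ traps on which $t=t_j+O(\zeta)$.

The same $F_1$ serves for all $j$, and the $t_j$ are distinct. So for small $\zeta$ these $m$ systems are disjoint. ■

*Proof of the lower bounds in Theorems 2.1 and 2.2:* Let $m$ be the largest integer with $kN^2(4m+9)\le n$. Then $m\ge1$, and
$$\frac n{kN^2}<4m+13\le17m .$$
Apply Proposition 3.2 to the function of Proposition 4.1. We get a function (3.1) with $2m^3\cdot m^{p-1}=2m^N$ traps, for which
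$$d+1=8m+2+p(4m+9)\le N(4m+9).$$
Thus $n\ge kN(d+1)$, and Proposition 3.1 gives a functional (1.1) with a system of $2m^N$ traps. We may take the $A_i$ positive definite.

The traps persist under small changes of the $A_i$. By Lemma 2.2 there is therefore a nonempty open set of tuples for which all critical points are nondegenerate and each trap contains a local maximum. These maxima are strict, which proves Theorem 2.1.

Starting instead with the aligned subsystem, we get an aligned system of $2m^2\cdot m^{p-1}=2m^{N-1}$ traps. This proves Theorem 2.2. ■

*Remark.* A strict local maximum with value $v$ is an isolated point of $\{f\ge v\}$. By Theorem 2.2, at most $C_kn^{N-1}$ strict local maxima can have the same value. So in any example of the order given by Theorem 2.1, the maxima must take at least $\mathrm{const}\cdot n$ different values. Lemma 4.2 supplies these different heights.

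## 5. The behaviour of the algorithm

The iteration of [BMTZ98] replaces $X$ by the factor $Y\in V_{n,k}$ in the polar decomposition $A(X)=YS$, $S\ge0$. We use two of its properties, both valid for positive definite $A_i$.

- The functional $f$ does not decrease along the iteration, and all limit points of the iteration are critical [BMTZ98, Theorem 6.1].
- If $k<n$, then $X^TA(X)$ is positive definite at every local maximum [BMTZ98, Corollary 4.2].

Call a fixed point *attracting* if the iteration converges to it from every starting point in some neighbourhood of it.

**THEOREM 5.1.** *Let $k\ge2$ and $n\ge13kN^2$. On a nonempty open set of positive definite tuples $(A_1,\dots,A_k)$, the iteration has at least $2\big(n/(17kN^2)\big)^N$ attracting fixed points. At most $C_kn^{N-1}$ of them are global maxima.*

*Proof:* Take the open set of Theorem 2.1, and let $X$ be one of the local maxima. The matrix $S$ in (2.1) is positive definite. Hence $X$ is a fixed point, and the iteration map is uniquely defined and continuous near $X$.

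Choose a compact neighbourhood $U$ of $X$ which contains no other critical point and on which $f$ attains its maximum only at $X$. Some smaller neighbourhood $U'$ is mapped into $U$. For small $\eta>0$, the neighbourhood
$$\{Y\in U:f(Y)>f(X)-\eta\}$$
is contained in $U'$. Since $f$ does not decrease, this neighbourhood is mapped into itself. A sequence starting in it has no limit point other than $X$, so it converges to $X$.

The last assertion follows from the Remark at the end of Section 4. ■

*Remark.* The construction uses many widely separated scales. It gives no useful estimate for the size of the domains of attraction, or for the differences between the values of the maxima. The theorems describe the worst case and make no claim about random matrices.

## 6. Possible generalizations

Instead of (1.1) one may maximize an arbitrary polynomial of degree two in the entries of $X$, with linear terms and with terms coupling different columns. The proofs of the upper bounds apply here too. The Lagrange equations still have bidegree $(1,1)$, and Lemma 2.2 remains valid when a fixed smooth function is added to $f$. For the superlevel sets one uses a homogenizing variable $x_0$ and the equations $X^TX=x_0^2I_k$. This adds one quadric, so only the bound for the number of local maxima carries over unchanged.

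Thus, for fixed $k\ge2$, the largest number of strict local maxima of a general quadratic function on $V_{n,k}$ is also of exact order $n^N$. Sums of heterogeneous quadratic forms already attain this order.

Three questions remain open.

1. We have not determined the dependence of the constants in Theorem 2.1 on $k$, or the behaviour of $M(n,k)$ when $k$ is comparable to $n$.
2. Our maxima with a common trap level need not have exactly equal values. So we do not know whether the number of isolated *global* maxima can reach the order $n^{N-1}$ allowed by Theorem 2.2.
3. Our matrices need not commute. For commuting matrices, the bound $(2k)^k$ of the Introduction covers only the maxima formed by vectors of a common eigenbasis. The order of the total number of strict local maxima in that case is not settled here.
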